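# The Shortest Detectable Gap Between Communities on a Smooth Curve in a Generalized Random Dot Product Graph

Claude

*Autonomous unpublished manuscript*

**Contents:** 1 Introduction · 2 Literature Review · 3 Results · 4 Summary · References

## 1 Introduction

### 1.1 Research Goal

A common way to find communities in a network is to estimate a latent position for each vertex and then cluster the estimates. When each community occupies a curve, the natural tools are single linkage and neighborhood graphs. Koo [8, §3.2] motivates them with a spacing argument: if the positions are observed exactly, a gap between two curves is found once it exceeds the largest spacing in the sample, which has order $\log n/n$. A graph does not reveal the positions exactly. If the expected degrees have order $N$, each position is known only to within about $N^{-1/2}$, and the estimates from the two sides of a shorter gap are mixed together.

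We ask what replaces the largest spacing when only the graph is observed. We study the case in which the shapes of the communities give no help. The communities are consecutive arcs of one smooth curve, and the sampling density $g$ continues smoothly across the gaps between them. Let $\sigma(t)\asymp N^{-1/2}$ be the efficient standard error for locating one vertex at the point $t$ of the curve. The critical length of a gap at $t$ turns out to be

$$a_*(t)=\left(\frac{2\sqrt\pi\,\sigma(t)\log N}{n\,g(t)}\right)^{1/2}. \tag{1}$$

Throughout, the edge probabilities are comparable to one another and bounded away from 1, the gaps stay away from each other and from the ends of the curve, and $N/(\log n)^4\to\infty$. We prove the following.

1. A gap of length at most $(1-\epsilon)a_*$ at a uniformly random location cannot be detected, even if the curve and density are known. Every estimator then makes order $n$ errors in expectation (Theorem 1).
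2. If all gaps have lengths between $(1+\epsilon)a_*$ and $N^{-1/3}$, a polynomial-time algorithm finds the number of communities and mislabels $O_P(n/\sqrt N)$ vertices (Theorem 2). It is given only the latent dimension and the sparsity factor. The curve and density must be analytic, or infinitely differentiable if $N$ grows polynomially.
3. For gaps of length $O(\sigma)$, this number of errors is optimal, including its constant (Theorem 3).
4. No fixed number of bounded derivatives of the density suffices at all polynomial sparsities (Theorem 4).

In a dense graph $a_*\asymp n^{-3/4}\sqrt{\log n}$, whereas clustering guarantees based on the embedding error require a gap larger than $n^{-1/2}$. At polylogarithmic degree no position can be estimated to better than polylogarithmic accuracy, yet gaps of length $o(n^{-1/2})$ are found.

The reason is that a gap of length $a$ removes about $nga$ vertices from a stretch of length $\sigma$ that holds about $ng\sigma$. The shortage is noticeable long before any single vertex can be placed on one side of the gap.

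### 1.2 Notation

Let $A$ be the adjacency matrix of a simple undirected graph on $[n]$, and let $z_1,\dots,z_n$ be the community labels. For an estimate $\hat z$, $\mathrm{err}(\hat z)$ is the number of $i$ with $\hat z_i\ne z_i$, minimized over permutations of the positive integers used as labels.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $\Psi(x)=\int_x^\infty(1-\Phi(v))\,dv$. Positive constants $c,C$ may change from line to line and never depend on $n$. Auxiliary symbols are local to their subsection.

## 2 Literature Review

### 2.1 Generalized Random Dot Product Graphs

**Definition 1** (Generalized Random Dot Product Graph [11]). *Let $p+q=d$, $I_{p,q}=\mathrm{diag}(I_p,-I_q)$ and $\langle x,y\rangle=x^\top I_{p,q}y$. Given latent positions $x_1,\dots,x_n\in\mathbb R^d$ and a sparsity factor $\rho\in(0,1]$, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho\langle x_i,x_j\rangle$. We write $N=n\rho$.*

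Rubin-Delanchy et al. [11] showed that the adjacency spectral embedding has uniform error $O_P((\log n)^c/\sqrt N)$. Yan and Levin [18] showed that this is optimal up to logarithmic factors. Levin et al. [9] analyzed the embedding of out-of-sample vertices, and Xie and Xu [17] attained the Fisher information bound by reweighting edges. Our algorithm borrows both devices.

### 2.2 Manifold Clustering

Athreya et al. [4] introduced graphs whose latent positions lie on a curve. Trosset et al. [15] and Trosset and Priebe [16] studied how to learn the manifold from the embedding. Sanna Passino and Heard [12] gave a Bayesian method for communities that lie on curves.

The closest result on separation is due to Arias-Castro [2], who considers points observed within distance $\tau$ of a union of manifolds. He shows that a neighborhood graph clusters perfectly when the separation exceeds $2\tau$ by a spacing term, and that this is nearly necessary when $\tau$ is small. Adding the embedding bound to an argument of this kind gives a guarantee for graphs, but only for gaps longer than the embedding error. We know of no earlier guarantee for shorter gaps in a graph.

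### 2.3 Scan Statistics

Sharp thresholds for a local anomaly at an unknown location are classical in direct observation models [3, 5], and their lower bounds use truncated second moments [7]. Scans for indirect observations with a known blurring operator appear in [10, 13].

Two difficulties are particular to graphs. First, the vertices are observed through one another, so the data are not an independent sample. Second, the law of the blur is unknown, while the anomaly changes a local count by a relative amount that can be almost as small as $n^{-1/2}$.

Besides the scalar Bernstein and Berry–Esseen inequalities, we use one consequence of the matrix Bernstein inequality [14]. If an independent-edge graph on $s\le n$ vertices has edge probabilities at most $\rho$ and $s\rho\ge\log n$, then $\|A-\mathbb EA\|\le C\sqrt{s\rho\log n}$ with probability at least $1-1/n$.

## 3 Results

### 3.1 The Gapped Curve Model

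**Definition 2** (Gapped Curve Model). *Let $f:[0,1]\to\mathbb R^d$ be an injective $C^2$ curve that spans $\mathbb R^d$, with $f'\neq0$ and $\kappa(t,t'):=\langle f(t),f(t')\rangle\in(0,1)$ for all $t,t'$. Let $g$ be a positive $C^1$ probability density on $[0,1]$. For $\theta_1<\dots<\theta_{K-1}$, define the gaps*

$$G_k=(\theta_k-a_k/2,\ \theta_k+a_k/2).$$

*Draw $t_1,\dots,t_n$ independently from $g$ conditioned to avoid the gaps. Set $z_i=1+\#\{k:\theta_k<t_i\}$ and $x_i=f(t_i)$, and draw $A$ as in Definition 1.*

We hold $f$, $g$ and $K$ fixed, and let $\rho$, $\theta_k$ and $a_k$ depend on $n$. We always assume that $a_k\to0$, that the points $0,\theta_1,\dots,\theta_{K-1},1$ stay a fixed distance apart, and that $N/(\log n)^4\to\infty$. Define

$$\mathcal I(t)=\int_0^1\frac{\langle f'(t),f(t')\rangle^2}{\kappa(t,t')(1-\rho\kappa(t,t'))}\,g(t')\,dt',\qquad \sigma(t)=(N\mathcal I(t))^{-1/2},$$

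and define $a_*$ by (1). The function $\mathcal I$ is Lipschitz and lies between two positive constants. Since $N\le n$,

$$na_*^2\asymp N^{-1/2}\log N\to0,\qquad a_*/\sigma\to0. \tag{2}$$

The benchmark for the number of errors is

$$\mathcal E_n=\sum_{k=1}^{K-1}2\nu_k\Psi(\ell_k/2),\qquad \nu_k=ng(\theta_k)\sigma(\theta_k),\qquad \ell_k=\frac{a_k}{\sigma(\theta_k)}.$$

A gap with $a_k=o(\sigma)$ contributes $(\sqrt{2/\pi}+o(1))\nu_k$.

**Example** (Uniform Points on a Segment). *Let $f(t)=(1+t)/3$, $g=1$ and $\rho\to0$. Then $\mathcal I(t)\to1/(6(1+t))$, so*

$$a_*(t)^2\sim\frac{2\sqrt{6\pi(1+t)}\,\log N}{n\sqrt N}.$$

*If $N=(\log n)^5$, then $\sigma\asymp(\log n)^{-5/2}$, but $a_*\asymp n^{-1/2}(\log n)^{-5/4}\sqrt{\log\log n}$.*

### 3.2 Gaps That Cannot Be Detected

We begin with a standard expansion for Bernoulli likelihoods.

**Lemma 1.** *For $t$ in an interval, let $Q_t$ be the mass function of independent Bernoulli variables $Y_l$ with means $\alpha_l(t)=\rho_lb_l(t)$. Suppose $\rho_l\in(0,1]$, $\sum_l\rho_l\le CN$, $c\le b_l\le1-c$ and $|b_l'|+|b_l''|\le C$. Suppose also that*

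$$\mathcal J(t):=\sum_l\frac{\alpha_l'(t)^2}{\alpha_l(t)(1-\alpha_l(t))}\ge cN,$$

*and put $\tau=\mathcal J(t)^{-1/2}$. Then:*

*(a) $\mathbb E_t(Q_t/Q_{t'})^2\le\exp(CN(t-t')^2)$.*

*(b) $\log(Q_{t+\tau v}/Q_t)=v\Delta_t-v^2/2+e_t(v)$, where under $Q_t$ the variable $\Delta_t$ is asymptotically standard normal and $\mathbb E_t|e_t(v)|\to0$. Both limits are uniform in $t$ and in bounded $v$.*

*Proof.* The $l$th factor of $Q_{t'}/Q_t$ is $1+\varepsilon_l$, where

$$\varepsilon_l=\frac{(Y_l-\alpha_l(t))(\alpha_l(t')-\alpha_l(t))}{\alpha_l(t)(1-\alpha_l(t))}.$$

This factor lies between two positive constants. Also $\mathbb E_t\varepsilon_l=0$, $\mathbb E_t\varepsilon_l^2\le C\rho_l(t-t')^2$ and $|\varepsilon_l|\le C|t-t'|$. Hence $\mathbb E_t(1+\varepsilon_l)^{-2}\le1+C\rho_l(t-t')^2$, which gives (a).

For (b), take $t'=t+\tau v$ and let $\Delta_t$ be $\tau$ times the score at $t$. Then $\sum\varepsilon_l-v\Delta_t$, $\sum\varepsilon_l^2-v^2$ and $\sum|\varepsilon_l|^3$ are all $O(N^{-1/2})$ in $L^1$. Expand the logarithm and apply Berry–Esseen to $\Delta_t$. □

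**Theorem 1.** *Let $K=2$ and $\epsilon\in(0,1)$. Draw the gap location $\theta$ uniformly from a fixed compact interval $U\subset(0,1)$ of positive length, and let the gap have length $a(\theta)\le(1-\epsilon)a_*(\theta)$. Then the total variation distance between the law of $A$ and its law with no gap tends to 0. Moreover, every estimator, even one that knows $f$, $g$ and $\rho$, satisfies $\liminf\mathbb E\,\mathrm{err}(\hat z)/n\ge c$, where $c>0$ depends only on $g$ and $U$.*

*Proof.* **Step 1: Revealing distant vertices.** By convexity of total variation, we may split $U$ into pieces and assume that its length is at most a small constant $\beta$, chosen below. Let $U^+\subset(0,1)$ be the $\beta$-neighborhood of $U$. Put $\gamma=\int_{U^+}g$, and put $g_+=g/\gamma$ on $U^+$.

Reveal the set $H=\{i:t_i\in U^+\}$, the values $t_j$ for $j\notin H$, and all edges outside $H$. A gap changes the success probability of the binomial variable $m=|H|$ by $O(a_*)$. By (2), replacing the law of $m$ by its law with no gap costs $o(1)$ in total variation. The revealed data then have the same law under all hypotheses, and we condition on a typical value of them. In particular, $m=(1+o(1))n\gamma$.

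**Step 2: Reduction to independent observations.** We generate the edges inside $H$ by the sampling scheme of mixed membership models [1]. Fix $\theta_0\in U$. There is $r_0>0$, depending only on $f$, such that $\langle\xi,\xi'\rangle\in[0,1]$ for all $\xi,\xi'$ in the cube $f(\theta_0)+[-r_0,r_0]^d$. For small $\beta$, the arc $f(U^+)$ lies in the concentric cube of half the size.

A *token* for a vertex at $t$ is a random corner of the larger cube with independent coordinates and mean $f(t)$. Give each $i\in H$ a supply of $D=\lceil2\gamma N\rceil$ independent tokens.

Now draw an Erdős–Rényi graph on $H$ with edge probability $\rho$. For each of its edges, take unused tokens $\xi,\xi'$ from the two endpoints, and keep the edge with probability $\langle\xi,\xi'\rangle$. With unlimited tokens, bilinearity shows that this produces exactly the right independent edges. Since $N\gg\log n$, the probability that some vertex needs more than $D$ tokens is $o(1)$.

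It therefore suffices to compare the laws of the independent vectors

$$Y_i=\big((A_{ij})_{j\notin H},\ \text{tokens of } i\big),\qquad i\in H.$$

Given $t_i=t$, the vector $Y_i$ has a law $Q_t$ as in Lemma 1. The tokens carry information at most $C\beta N$. Thus, for typical revealed data,

$$\mathcal J(t)\le(1+C\beta)N\mathcal I(t)\quad\text{on }U^+, \tag{3}$$

where $C$ does not depend on $\beta$.

**Step 3: Moments of the likelihood ratio.** Let $\bar Q=\int Q_tg_+(t)\,dt$, with expectation $\bar{\mathbb E}$, and let $r_t=Q_t/\bar Q$. We claim that, uniformly for $t,t'$ within $\beta/2$ of $U$,

$$\bar{\mathbb E}r_t^2\le\frac{(1+o(1))\sqrt{\mathcal J(t)}}{2\sqrt\pi\,g_+(t)},\qquad \bar{\mathbb E}r_t^3\le CN,\qquad \bar{\mathbb E}r_tr_{t'}\le C\sqrt N e^{-cN(t-t')^2}. \tag{4}$$

Note that $\bar{\mathbb E}r_t^{j+1}=\mathbb E_tr_t^j$. For fixed $R\ge1$,

$$1/r_t\ge(1-o(1))\,g_+(t)\,\tau X_R,\qquad X_R=\int_{-R}^R\frac{Q_{t+\tau v}}{Q_t}\,dv.$$

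Jensen's inequality and Lemma 1(a) give $\mathbb E_tX_R^{-2}\le\mathbb E_tX_1^{-2}\le C$. This proves the second bound and makes $X_R^{-1}$ uniformly integrable.

Lemma 1(b) and $e^x\ge1-|x|$ give $X_R\ge\int_{-R}^Re^{v\Delta_t-v^2/2}dv-o_P(1)$. Let $n\to\infty$ and then $R\to\infty$. For standard normal $\Delta$ we have $\mathbb E(\sqrt{2\pi}e^{\Delta^2/2})^{-1}=1/(2\sqrt\pi)$, and the first bound follows.

For the third bound, Cauchy–Schwarz gives

$$\bar{\mathbb E}r_tr_{t'}\le\big(\bar{\mathbb E}\sqrt{r_tr_{t'}}\big)^{1/2}\big(\bar{\mathbb E}r_t^3\,\bar{\mathbb E}r_{t'}^3\big)^{1/4}.$$

The first expectation is the Hellinger affinity of $Q_t$ and $Q_{t'}$. The tokens alone bound it by $\exp(-cD\|f(t)-f(t')\|^2)$, and $f$ is bi-Lipschitz.

**Step 4: Truncated second moment.** For the gap $G$ centered at $\theta$, let $w_\theta=\int_Gr_tg_+(t)\,dt\in[0,1]$ and $\bar w_\theta=\bar{\mathbb E}w_\theta=O(a_*)$. The likelihood ratio of this gap against no gap is

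$$L_\theta=\prod_{i\in H}\frac{1-w_\theta(Y_i)}{1-\bar w_\theta}.$$

Minkowski's inequality, (1), (3) and (4) show that, for small $\beta$ and large $n$,

$$m\bar{\mathbb E}w_\theta^2\le(1-\epsilon)\log N,\qquad m\bar{\mathbb E}w_\theta^3\le Cna_*^3N\to0.$$

For $w\in[0,1]$ we have $(1-w)\log(1-w)\le-w+w^2/2+w^3/2$ and $(1-w)\log^2(1-w)\le w^2$. Also $-\log(1-\bar w_\theta)\le\bar w_\theta/(1-\bar w_\theta)$. Under the gap at $\theta$, therefore, $\log L_\theta$ has mean at most $\frac12(1-\epsilon+o(1))\log N$ and variance $O(\log N)$. By Chebyshev's inequality, $L_\theta\le\Lambda:=N^{1/2-\epsilon/4}$ with probability tending to 1, uniformly in $\theta$.

Let $\tilde L$ be the average of $L_\theta1\{L_\theta\le\Lambda\}$ over $\theta\in U$. We have shown that $\bar{\mathbb E}\tilde L\to1$. In $\bar{\mathbb E}\tilde L^2$, the pairs with $|\theta-\theta'|\le N^{-1/2+\epsilon/8}$ contribute at most $C\Lambda N^{-1/2+\epsilon/8}\to0$. For every other pair, (2) and (4) give

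$$\bar{\mathbb E}L_\theta L_{\theta'}\le\exp\big(2m\bar{\mathbb E}w_\theta w_{\theta'}\big)\le\exp\big(C(\log N)e^{-cN^{\epsilon/4}}\big)\to1.$$

Hence $\tilde L\to1$ in $L^2$. The untruncated average dominates $\tilde L$ and has mean 1, so it tends to 1 in $L^1$. This proves the first assertion.

**Step 5: Estimation.** Return to the original $U$. Choose two subintervals on which the values of $\max(\int_0^\theta g,\int_\theta^1g)$ differ by at least $3c$. The sizes of the largest classes of $\hat z$ and $z$ differ by at most $\mathrm{err}(\hat z)$. So whenever $\mathrm{err}(\hat z)<cn$, the estimate identifies the subinterval containing $\theta$, apart from an event of probability $o(1)$.

By the first assertion, the two subintervals give laws of $A$ at distance $o(1)$. The two conditional probabilities of $\mathrm{err}(\hat z)\ge cn$ thus sum to at least $1-o(1)$. □

### 3.3 Gap Scan Clustering

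The algorithm uses a rough embedding to cover the curve with short windows. It then locates the vertices of each window using only their edges to vertices outside it. These edges carry almost all the information, and they make the resulting scores conditionally independent. Finally, it scans the scores with a filter that cancels the smooth background, so the law of the blur never has to be estimated precisely.

The tuning parameters are

$$s=\lceil nN^{-2/3}\rceil,\qquad \delta=N^{-1/24},\qquad \eta=N^{-1/50},\qquad \zeta=N^{-1/5}.$$

Note that $\delta=o(\eta^2)$. The filter is

$$\psi=\varphi-\varphi*\lambda,\qquad \lambda(x)=\frac{\sin(2\zeta x)}{\pi x}\exp\Big(-\frac{x^2}{2N^{2/3}}\Big).$$

**Algorithm 1: Gap Scan Clustering.**

**Data:** Adjacency matrix $A$, dimension $d$, sparsity factor $\rho$

**Result:** A partition of the vertices (arbitrary if some step is undefined)

1. Let $S$ be the first $s$ vertices, $S'$ the next $s$, and $V_0$ the rest. Let the diagonal matrix $\hat\Lambda$ hold the $d$ eigenvalues of $A_{SS}/(s\rho)$ of largest modulus, and let $\hat V$ hold orthonormal eigenvectors. Let $v_j$ be row $j$ of $\sqrt s\hat V$, replaced by 0 if its norm exceeds $1/\delta$. For vertices outside $S$, put
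$$y_i=\frac1{s\rho}\sum_{j\in S}A_{ij}v_j,\qquad \hat\kappa_{ij}=y_i^\top\hat\Lambda^{-1}y_j.$$
2. Using only $(y_i)_{i\in S'}$, choose a maximal subset of $S'$ whose embeddings are $\eta$-separated. Call a member $b$ a *center* if there are $b^+,b^-\in S'$ with $\|y_{b^\pm}-y_b\|\in[5\eta,6\eta]$ and $\|y_{b^+}-y_{b^-}\|\ge9\eta$. Fix one such pair.
3. For each center, let $W_b=\{i\in V_0:\|y_i-y_b\|\le4\eta\}$. With sums over $j\in V_0\setminus W_b$, define for $i\in W_b$
$$w_j=\frac{\hat\kappa_{b^+j}-\hat\kappa_{b^-j}}{\hat\kappa_{bj}(1-\rho\hat\kappa_{bj})},\qquad L^2=\rho\sum_jw_j(\hat\kappa_{b^+j}-\hat\kappa_{b^-j}),\qquad T_i=\frac1L\sum_jw_j(A_{ij}-\rho\hat\kappa_{bj}).$$
4. Put $\hat\nu=|W_b|\,\|y_{b^+}-y_{b^-}\|/(8\eta L)$ and
$$Z_b(u)=-\Big(\frac{2\sqrt\pi}{\hat\nu}\Big)^{1/2}\sum_{i\in W_b}\psi(T_i-u).$$
Let $\hat u_b$ maximize $Z_b$ over the multiples of $1/\log N$ in $[-L/5,L/5]$. Flag $b$ if $Z_b(\hat u_b)>\sqrt{\log N}+1$.
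5. Select the flagged center with the largest maximum, and discard all flagged centers embedded within $\sqrt\eta$ of it. Repeat until none remain.
6. Join $i,j\in V_0$ if $\|y_i-y_j\|\le\eta$, unless both lie in a selected window $W_b$ and exactly one has score above $\hat u_b$. Return the connected components, adding $S\cup S'$ to any one of them.

**Theorem 2.** *Suppose that $f$ and $g$ are real analytic on $[0,1]$, or that they are $C^\infty$ and $N\ge n^\gamma$ for a fixed $\gamma>0$. Let $K\ge1$ and $\epsilon>0$, and suppose that $(1+\epsilon)a_*(\theta_k)\le a_k\le N^{-1/3}$ for all $k$. Then Algorithm 1 returns exactly $K$ classes with probability tending to 1, and*

$$\mathrm{err}(\hat z)\le\mathcal E_n+o_P(n/\sqrt N).$$

*Remark.* The upper limit $N^{-1/3}$ is much larger than $\sigma\sqrt{\log n}$. It excludes only gaps that are already long compared with the noise.

We prove the theorem through three lemmas, all under its hypotheses. Call a quantity *negligible* if it is $O(n^{-5})$. Since $N\gg(\log n)^4$, this includes $e^{-cN^{1/4}}$.

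**Lemma 2.** *With probability $1-o(1)$, the subgraph on $S$ and its latent positions determine a matrix $M$ with $\|M\|+\|M^{-1}\|\le C$ and $M^\top\hat\Lambda^{-1}M=I_{p,q}+O(\delta)$. Given these data and $t_i=t$, where $i\notin S$, we have $\|y_i-Mf(t)\|\le C\delta$ with probability at least $1-n^{-10}$.*

*Proof.* Let $X$ have rows $f(t_j)^\top$, $j\in S$, and set $M=s^{-1/2}\hat V^\top XI_{p,q}$. Since $\log n/(s\rho)\le\delta^2$, the matrix Bernstein inequality gives

$$\|A_{SS}/(s\rho)-XI_{p,q}X^\top/s\|\le C\delta.$$

The matrix $X^\top X/s$ converges in probability to the positive definite matrix $\int ff^\top g$. Thus $\|M\|\le C$, and Weyl's inequality gives $\|\hat\Lambda^{-1}\|\le C$. Also $\hat\Lambda=MI_{p,q}M^\top+O(\delta)$. The claims about $M$ follow.

Before truncation, $\sum_j\|v_j\|^2=sd$ and the conditional mean of $y_i$ is $Mf(t)$. Truncation therefore changes the mean by at most $d\delta$. Each coordinate of $y_i$ has variance at most $d/(s\rho)$ and summands bounded by $1/(\delta s\rho)$. Bernstein's inequality finishes the proof. □

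**Geometry of a window.** With probability $1-o(1)$, the error bound of Lemma 2 holds for all $i\notin S$, so that $\hat\kappa_{ij}=\kappa(t_i,t_j)+O(\delta)$. Also with probability $1-o(1)$, neither $(t_i)_{i\in S'}$ nor $(t_i)_{i\in V_0}$ leaves an empty interval of length $\eta^2$.

For a center $b$, let $h=\eta/\|Mf'(t_b)\|\asymp\eta$. Since $Mf$ is bi-Lipschitz and $C^2$,

$$\|y_i-y_b\|=\eta|t_i-t_b|/h+O(\eta^2)$$

whenever either side is $O(\eta)$. This has the following consequences.

- There are $O(1/\eta)$ centers, and every $\theta_k$ is within $1.1h$ of some $t_b$.
- The points $t_{b^\pm}$ lie on opposite sides of $t_b$, and $[t_b-4.9h,t_b+4.9h]\subset[0,1]$.
- Exchanging $b^\pm$ only reverses the signs of the scores, so we may assume that $D:=t_{b^+}-t_{b^-}\in[9.9h,12.1h]$.

**Conditional law of the scores.** Fix a center $b$. Condition on the data in Lemma 2, on the set $W_b$, and on $(t_j,y_j)$ for all $j\notin S\cup W_b$. The pairs $(t_i,T_i)$, $i\in W_b$, are then independent and identically distributed.

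The density of $t_i$ is proportional to $g(t)m(t)$ off the gaps, where $m(t)$ is the probability that a vertex at $t$ falls in $W_b$. By Lemma 2, $m$ is within $n^{-10}$ of 1 for $|t-t_b|\le4h-C\eta^2$, and within $n^{-10}$ of 0 for $|t-t_b|\ge4h+C\eta^2$.

Let $\mathbb E_t$ refer to the law of the score $T$ when its edges have means $\rho\kappa(t,t_j)$. This is defined for $t$ in a gap as well. Put $\mu(t)=\mathbb E_tT$, $\sigma=\sigma(t_b)$ and $\nu=ng(t_b)\sigma$.

Bernstein's inequality shows that the following hold for all centers with probability $1-o(1)$:

$$|W_b|=(1+O(\eta))\,8ng(t_b)h,\qquad \frac1n\sum_{j\in V_0\setminus W_b}\frac{\langle f'(t_b),f(t_j)\rangle^2}{\kappa(t_b,t_j)(1-\rho\kappa(t_b,t_j))}=\mathcal I(t_b)+O(\eta).$$

We condition only on data for which these estimates and the preceding geometry hold. Since $\hat\kappa_{b^+j}-\hat\kappa_{b^-j}=D(\langle f'(t_b),f(t_j)\rangle+O(\eta))$, we obtain

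$$L=(1+O(\eta))D/\sigma,\qquad \hat\nu=(1+O(\eta))\nu,\qquad \omega_j:=w_j/L=O(N^{-1/2}).$$

Likewise $\mu(t_b)=O(\delta\sqrt N)$, and on $\Omega=[0,1]\cap[t_b-6h,t_b+6h]$,

$$\mu'(t)=(1+O(\eta))/\sigma,\qquad \mathrm{Var}_tT=1+O(\eta). \tag{5}$$

Every $u$ with $|u|\le L/5$ thus equals $\mu(t_u)$ for some $t_u$ within $2.5h$ of $t_b$. The scanned interval contains $\mu(t)$ whenever $|t-t_b|\le1.9h$.

For $t\in\Omega$, Bernstein's inequality and Berry–Esseen give

$$\mathbb P_t(|T-\mu(t)|>N^{1/8})\le2e^{-cN^{1/4}},\qquad \sup_x|\mathbb P_t(T-\mu(t)\le x)-\Phi(x)|\le C\eta. \tag{6}$$

The filter satisfies

$$|\varphi*\lambda|(x)\le\zeta\exp\big(-x^2/(2N^{2/3}+2)\big). \tag{7}$$

Since $h/\sigma\asymp N^{0.48}$, it follows that

$$\mathbb E_t|\psi(T-u)|\ \text{ is negligible for }t\in\Omega\text{ with }|t-t_u|\ge h/4. \tag{8}$$

The next lemma shows that the unknown background cancels.

**Lemma 3.** *Uniformly for $|u|\le L/5$, the integral $\int_{t_u-h}^{t_u+h}\mathbb E_t\psi(T-u)\,g(t)\,dt$ is negligible.*

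*Proof.* Introduce the entire function

$$\chi(t)=\int_{t_u-h/2}^{t_u+h/2}N^{1/6}\varphi\big(N^{1/6}(t-v)\big)\,dv.$$

We have $h^2N^{1/3}\ge cN^{0.29}$. Therefore $1-\chi(t)\le Ce^{-cN^{0.29}}$ for $|t-t_u|\le h/4$, and $\chi(t_u\pm h)\le Ce^{-cN^{0.29}}$. For real $t$ and $\tau$, we also have $|\chi(t+\mathrm i\tau)|\le e^{\tau^2N^{1/3}/2}\chi(t)$.

By (8), inserting $\chi$ into the integral changes it negligibly. By Fourier inversion, the new integral equals

$$\frac1{2\pi}\int\hat\psi(\xi)e^{-\mathrm i\xi u}H(\xi)\,d\xi,\qquad H(\xi)=\int_{t_u-h}^{t_u+h}F(\xi,t)g(t)\chi(t)\,dt,$$

where

$$F(\xi,t)=\mathbb E_te^{\mathrm i\xi T}=e^{-\mathrm i\xi\rho\sum_j\omega_j\hat\kappa_{bj}}\prod_j\big(1+\rho\kappa(t,t_j)(e^{\mathrm i\xi\omega_j}-1)\big).$$

Here $|H|\le1$ and $\hat\psi(\xi)=e^{-\xi^2/2}\,\mathbb P(|\xi+N^{-1/3}\Delta|>2\zeta)$, with $\Delta$ standard normal. The frequencies $|\xi|\ge N^{1/8}$ contribute negligibly. So do the frequencies $|\xi|\le\zeta$, because $\zeta^2N^{2/3}=N^{4/15}$. By conjugation, it remains to bound $H(\xi)$ for $\zeta\le\xi\le N^{1/8}$.

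Suppose first that $f$ and $g$ are analytic, so that they extend to a fixed complex neighborhood of $[0,1]$. Apply $|1+x|\le\exp(\mathrm{Re}\,x+|x|^2/2)$ to each factor of $F$, and use $\rho\sum\omega_j^2\le C$. For $0\le\tau\le\eta^2$ this gives

$$|F(\xi,t+\mathrm i\tau)|\le\exp\big(-\xi\,\mathrm{Im}\,\mu(t+\mathrm i\tau)+C\xi^2\big)\le\exp\big(-c\,\xi\tau\sqrt N+CN^{1/4}\big).$$

The last step uses (5) and $\mathrm{Im}\,\mu(t+\mathrm i\tau)=\tau\mu'(t)+O(\tau^2\sqrt N)$.

Move the path of integration in $H$ to the other three sides of the rectangle of height $\eta^2$. On the top side, $\xi\tau\sqrt N\ge N^{0.26}$ and $\tau^2N^{1/3}\le N^{0.254}$. The integrand there is at most $C\exp(-cN^{0.26}+CN^{0.254})$. On the vertical sides it is at most $C\exp(-cN^{0.29}+CN^{0.254})$. Both bounds are negligible.

In the $C^\infty$ case, choose a fixed $r$ with $\eta^r\le n^{-10}$. Replace $f(t)$ and $g(t)$ by their Taylor polynomials of degree $r$ at $t_u$, leaving the $f(t_j)$ unchanged. Each factor of $F$ is still a Bernoulli characteristic function and changes by $O(n^{-10})$, so $H$ changes by $O(n^{-9})$. The polynomials have bounded coefficients and (5) is preserved. The same contour argument now applies. □

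Call the center $b$ *near* gap $k$ if $|\theta_k-t_b|\le5h$. Each gap has $O(1)$ such centers. Put

$$\Gamma_\ell(x)=\int_{-\ell/2}^{\ell/2}(\varphi*\varphi)(x-v)\,dv,\qquad\text{so that}\quad\Gamma_\ell(0)\asymp\min(\ell,1).$$

**Lemma 4.** *Uniformly for $|u|\le L/5$, the conditional variance of $Z_b(u)$ is at most $1+O(\sqrt\eta)$. If $b$ is near no gap, the conditional mean is $o(1)$. If $b$ is near gap $k$, let $u^*$ and $\ell=(1+O(\eta))\ell_k$ be the midpoint and length of $\mu(G_k)$. The conditional mean is then*

$$(2\sqrt\pi\,\nu_k)^{1/2}\big(\Gamma_\ell(u-u^*)+o(\Gamma_\ell(0))\big).$$

*Proof.* For bounded $B$, the conditional mean of $\sum_{i\in W_b}B(T_i)$ is

$$n'\int_{[0,1]\setminus\bigcup_k G_k}\mathbb E_tB(T)\,g(t)m(t)\,dt,$$

where $n'=(1+O(\eta))n$ does not depend on $B$. On $\Omega$, the substitution $x=\mu(t)$ turns $n'g(t)\,dt$ into $(1+O(\eta))\nu\,dx$.

For $B=\varphi$ or $B=\varphi^2$, (6) and Chebyshev's inequality give

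$$\big|\mathbb E_tB(T-u)-(B*\varphi)(\mu(t)-u)\big|\le C\min\big(\eta,(\mu(t)-u)^{-2}\big). \tag{9}$$

The right side has integral $O(\sqrt\eta)$ in $x$. Hence $\sum\varphi^2(T_i-u)$ has mean at most $(1+O(\sqrt\eta))\nu/(2\sqrt\pi)$. By (6) and (7), $\sum(\varphi*\lambda)^2(T_i-u)$ has mean $O(\nu\zeta^2N^{1/3})=O(\nu N^{-1/15})$. Minkowski's inequality and independence give the variance bound.

By (8), Lemma 3 and the bounds on $m$, the mean of $-\sum\psi(T_i-u)$ is $O(n^{-4})$ if $b$ is near no gap. If $b$ is near gap $k$, this mean is

$$n'\int_{G_k}\mathbb E_t\psi(T-u)\,g(t)\,dt+O(n^{-4}).$$

By (7) and (9), this equals

$$(1+O(\eta))\,\nu\big(\Gamma_\ell(u-u^*)+O(\min(\eta\ell,\sqrt\eta))+O(\zeta\ell)\big)+O(n^{-4}).$$

Since $\ell\le CN^{1/6}$, both inner error terms are $o(\min(\ell,1))$. Finally, $\nu=(1+O(\eta))\nu_k$. □

*Proof of Theorem 2.* By passing to subsequences, we may assume that each $\ell_k$ converges in $[0,\infty]$.

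**Step 1: No false flags.** The summands of $Z_b(u)$ are $O(\nu^{-1/2})=O(n^{-1/4})$. By Lemma 4 and Bernstein's inequality, a deviation of size $x\le2\sqrt{\log N}$ from the conditional mean has probability at most $2\exp(-x^2/(2+C\sqrt\eta))$.

There are $O(\sqrt N\log N)$ grid points over all windows. With probability $1-o(1)$, therefore, every deviation is at most $\sqrt{\log N}+1/2$. Only centers near gaps are then flagged.

**Step 2: Each gap is found.** Let $Z_k^*=(2\sqrt\pi\nu_k)^{1/2}\Gamma_{\ell_k}(0)$. This increases with $a_k$. As $\ell\to0$, we have $\Gamma_\ell(0)\sim\ell/(2\sqrt\pi)$. Hence (1) and (2) give

$$Z_k^*\ge(1+\epsilon-o(1))\sqrt{\log N}.$$

In the windows near gap $k$, consider the grid points within $\log N$ of $\mu(G_k)$. There are $O((\ell_k+\log N)\log N)$ of them, so their largest deviation is $O_P(\sqrt{\log(\ell_k+\log N)})$. This is $o_P(Z_k^*)$: it is $o_P(\sqrt{\log N})$ when $\ell_k\le1$, and otherwise $Z_k^*\ge cn^{1/4}$.

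One of these windows has $|\theta_k-t_b|\le1.1h$ and contains a grid point within $1/\log N$ of $u^*$. The statistic there is $(1+o_P(1))Z_k^*$, so that center is flagged. At the remaining grid points of these windows, the mean is $o(Z_k^*)$. The statistic there is at most $\sqrt{\log N}+1/2+o(Z_k^*)\le(1-c)Z_k^*$.

Step 5 of the algorithm thus selects exactly one center $b$ for each gap. Its maximizer $\hat u_b$ lies within $\log N$ of $\mu(G_k)$ and satisfies

$$\Gamma_\ell(\hat u_b-u^*)\ge(1-o_P(1))\Gamma_\ell(0). \tag{10}$$

In particular, $|\theta_k-t_b|\le2.6h$.

The function $\Gamma_\ell$ is symmetric and strictly unimodal, and $\Gamma_\ell(x)/\Gamma_\ell(0)\to e^{-x^2/4}$ as $\ell\to0$. If $\ell_k$ has a finite limit, (10) therefore gives $\hat u_b-u^*\to0$ in probability. If $\ell_k\to\infty$, it shows that $\hat u_b$ lies in $\mu(G_k)$, at a distance from both ends that diverges in probability.

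**Step 3: The components.** For $i$ in the window selected for gap $k$, set $\tilde z_i=k+1\{T_i>\hat u_b\}$. For all other $i\in V_0$, set $\tilde z_i=z_i$. By (5), (6) and Step 2, with probability $1-o(1)$ we have $\tilde z_i=z_i$ unless $t_i$ is within $CN^{-1/3}$ of some $\theta_k$.

Suppose that $\|y_i-y_j\|\le\eta$ and $\tilde z_i\ne\tilde z_j$. Then $t_i$ and $t_j$ are both within $1.1h$ of some $\theta_k$, and hence within $3.7h$ of the selected $t_b$. Both vertices lie in $W_b$, so they are not joined.

The exception in Step 6 of the algorithm never separates two vertices with the same $\tilde z$. Since the $t_i$ leave no empty interval of length $\eta^2$, each class of $\tilde z$ is connected. The components are therefore exactly the $K$ classes of $\tilde z$.

**Step 4: Counting errors.** Take a center near gap $k$, and let $\alpha$ be the left end of $\mu(G_k)$. For fixed $x$, count the $i\in W_b$ with $t_i<\theta_k$ and $T_i>\alpha+x$. By (5), (6) and Chebyshev's inequality, the conditional mean of this count is at most

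$$\nu_k\int_0^\infty(1-\Phi(x+v))\,dv+o(\nu_k)=\nu_k\Psi(x)+o(\nu_k).$$

Its variance is at most its mean, and it is nonincreasing in $x$.

There are only $O(1)$ such centers, so we may apply this to the selected one. By Step 2, the number of errors on the left of the gap is at most $\nu_k\Psi(\ell_k/2)+o_P(\nu_k)$. The right side is symmetric. The vertices of $S\cup S'$ add at most $2s=o(n/\sqrt N)$ errors. □

### 3.4 The Optimal Number of Errors

Algorithm 1 loses nothing to first order by having to search for the gaps.

**Theorem 3.** *In the gapped curve model, let $\hat z$ be any estimator, possibly depending on $f$, $g$, $\rho$ and the gaps. For every $\epsilon>0$,*

$$\limsup_{n\to\infty}\ \mathbb P\big(\mathrm{err}(\hat z)\le\mathcal E_n-\epsilon n/\sqrt N\big)<1.$$

*In particular, if some $a_k=O(\sigma)$, no estimator recovers all labels with probability tending to 1.*

*Proof.* Fix a large $R$. Let $B$ be the set of $i$ with $|t_i-\theta_k|\le R\sigma(\theta_k)$ for some $k$. Except with probability $O(n^{-2})$, we have $|B|\le C_Rn/\sqrt N$, and every community has at least $10cn$ vertices.

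For each $i$, choose a relabeling of $\hat z$ that is optimal on $[n]\setminus\{i\}$, and let $\tilde z_i$ be the resulting label of $i$. This label depends only on $A$ and $(t_j)_{j\ne i}$.

If $\mathrm{err}(\hat z)\le cn$, all these relabelings match each community with the estimated class that contains most of it. Otherwise $\mathrm{err}(\hat z)>|B|$. In both cases,

$$\#\{i\in B:\tilde z_i\ne z_i\}\le\min\big(\mathrm{err}(\hat z),\ C_Rn/\sqrt N\big). \tag{11}$$

Given $(t_j)_{j\ne i}$, only row $i$ of $A$ carries information about $t_i$. Its law $Q_t$ satisfies Lemma 1, and $\mathcal J(t)=(1+o(1))\sigma(t)^{-2}$ for typical $(t_j)_{j\ne i}$.

For $\ell_k/2\le v\le R$, pair the positions $\theta_k\pm v\sigma(\theta_k)$, which carry different labels. By Lemma 1(b), the two error probabilities of any rule for this pair sum to at least

$$\mathbb E\min(1,e^{2v\Delta-2v^2})-o(1)=2(1-\Phi(v))-o(1),$$

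where $\Delta$ is standard normal.

Integrate over $v$ and sum over $k$ and $i$. For large $R$ and $n$, the left side of (11) has expectation at least $\mathcal E_n-\epsilon n/(2\sqrt N)$. Since the right side is at most $C_Rn/\sqrt N$, the event $\mathrm{err}(\hat z)>\mathcal E_n-\epsilon n/\sqrt N$ has probability at least $\epsilon/(3C_R)$ for large $n$. □

### 3.5 The Role of Smoothness

A density with only finitely many controlled derivatives can imitate a blurred gap. The construction below is of the kind used for lower bounds in deconvolution [6].

**Theorem 4.** *Let $f$ and $g$ be analytic, $K=2$ and $N\ge n^\gamma$ for a fixed $\gamma>0$. Fix an integer $\beta\ge1$ and $\epsilon>0$, and let the gap $G$ have length $a\le N^{-(1+\beta)/2-\epsilon}$. There are densities $g_n$ with $\|g_n-g\|_{C^\beta}\to0$ such that the graph with density $g_n$ and no gap is within total variation distance $o(1)$ of the graph with density $g$ and gap $G$.*

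*Proof.* Put $\epsilon'=\epsilon/(2+2\beta)$ and $b=N^{-1/2-\epsilon'}$, and fix an integer $r>1/(\gamma\epsilon')$. Take a smooth function $\lambda$ supported on $[-1,1]$, with integral 1 and vanishing moments of orders $1,\dots,r-1$. Let $\lambda_b(x)=\lambda(x/b)/b$, and define

$$g_n=\frac{g-(g1_G)*\lambda_b}{1-\int_Gg}.$$

Then $\|g_n-g\|_{C^\beta}\le Cab^{-1-\beta}\to0$, so $g_n$ is a positive density for large $n$.

Change the law of the $t_i$ one vertex at a time. Given the other positions, let $Q_t$ be the mass function of row $i$. By Taylor's theorem and the vanishing moments, each change costs at most $Cab^r\sup_t\|\partial_t^rQ_t\|_1$ in total variation.

For complex $t$ within $N^{-1/2}$ of $[0,1]$, the numbers $\alpha_j=\rho\kappa(t,t_j)$ satisfy $|\alpha_j|+|1-\alpha_j|\le1+C\rho/N$. Hence $\|Q_t\|_1\le C$ there, and Cauchy's estimate gives $\|\partial_t^rQ_t\|_1\le CN^{r/2}$ for real $t$. The total cost is at most $CnN^{-r\epsilon'}\to0$. □

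If $N=n^\gamma$ with $\gamma<2/(2\beta+1)$, then for small $\epsilon$ these undetectable gaps can be polynomially longer than $a_*$. At such sparsities, no estimator of $K$ attains the threshold (1) uniformly over a $C^\beta$ ball of densities.

## 4 Summary

For communities that are arcs of one analytic curve with an analytic density, and degrees above $(\log n)^4$, the role of the largest spacing is played by $a_*$. As a gap at an unknown location passes this length, the smallest achievable number of errors falls from order $n$ to $(\sqrt{2/\pi}+o(1))\,ng\sigma$. At that point the gap is still polynomially shorter than the error in any one latent position.

The results are asymptotic, and the exponents in Algorithm 1 were chosen for the proof rather than for practice. We have not determined the threshold for densities of finite smoothness, for smaller degrees, or for manifolds of higher dimension.
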